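# Adding constraints in multilevel BDDC and FETI-DP methods

Claude

*Autonomous unpublished manuscript*

### Condition numbers for a three-dimensional model problem

**Abstract.** We ask how the weights in the averages on the coarser levels affect the multilevel BDDC and primal multilevel FETI-DP methods. We consider the Poisson equation on a cube, with nested uniform cubic substructures and a fixed number of levels. A scalar recursion determines the largest eigenvalue up to logarithmic factors, for corners, edges and faces with any nonnegative weights that depend only on the level and the types of the unknowns. Without face constraints it gives the exact order, provided the intermediate coarsening ratios are large enough; for three levels there is no such condition. In particular, adding corners to arithmetic edge averages raises the three-level condition number from polylogarithmic to at least a multiple of $H_1/h$. Weighting each unknown by the number of mesh nodes it represents restores the polylogarithmic bound.

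## 1 Introduction

The FETI-DP method of Farhat et al. [4] and the BDDC method of Dohrmann [2] are specified by their constraints, and equal constraints give essentially equal spectra [9]. For the Poisson equation in three dimensions, edge averages yield the bound $C(1+\log(H/h))^2$ [8]. With two levels, further constraints cannot increase the condition number, so this bound also covers every larger set.

Tu [14] analyzed three-level BDDC, and Mandel, Sousedík and Dohrmann [10] treated $L$ levels. With $n_\ell=H_\ell/H_{\ell-1}$, their bound is
$$\kappa\le C\,\Gamma^2,\qquad \Gamma=\prod_{\ell=1}^{L-1}\gamma_\ell,\qquad \gamma_\ell=1+\log n_\ell. \tag{1}$$
In three dimensions it was proved for edge averages alone; see [5, 12] for later developments. Computations often use corners and faces as well. Sousedík [11] built multilevel BDDC into the saddle-point FETI-DP method of Klawonn and Rheinbach [6]. He tested it with corners (c) and arithmetic averages over edges (e) and faces (f), in the combinations c, c+e and c+e+f, with the expectation that more constraints improve multilevel convergence. Monotonicity in the constraints had been left open in [10], where experiments cast doubt on it. We know of no growth rate that has been established for c+e or c+e+f beyond two levels.

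These sets have a feature that is absent from the theory. An edge on a coarser level contains unknowns of different types, namely corner values and edge averages. What does it cost to average them with equal weights, and which weights are right?

We answer this for the Poisson equation on nested uniform cubic partitions, with constants that depend on $L$. For three levels and arithmetic averages,
$$\kappa_{\rm e}\asymp\gamma_1^2\gamma_2^2,\qquad \kappa_{\rm c+e}\asymp\gamma_1^2\gamma_2^2+\frac{H_1}{h}\,\gamma_1\gamma_2 .$$
Thus (1) is sharp for e and false for c+e. It also fails for c+e+f, either when $n_1/n_2$ grows polynomially in $n_1$ or when $L\ge4$ and the ratios are equal. The reason is that a corner value can be changed by a spike with energy of order $h$. An arithmetic average on the next level gives a fixed share of its weight to corner values, so spikes can satisfy the constraint at little cost. Weighting by node counts restores (1) for both c+e and c+e+f.

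The comparison of coarse element matrices with simpler forms follows [10, 14], and our face cutoff is a lattice version of that in [3, 13]. Lower bounds for two-level substructuring in three dimensions appear in [1]. Weighted averages were used in [7] to handle coefficient jumps; here they are needed for a constant coefficient.

Sections 2 and 3 describe the problem and the methods. Section 4 introduces the recursion, Section 5 proves the main theorem, and Section 6 applies it to particular constraints.

## 2 Model problem and substructuring components

We discretize $-\Delta u=f$ in $\Omega=(0,1)^3$, with zero Dirichlet data, by trilinear elements on a uniform mesh of size $h=H_0$. Let $L\ge2$ and $J=L-1$. For $\ell=1,\dots,J$, partition $\Omega$ into closed cubes of side $H_\ell=n_\ell H_{\ell-1}$, with integers $n_\ell\ge2$ and $1/H_J\ge7$. The elements are the level 0 cubes. A cube is a *boundary cube* if it meets $\partial\Omega$, and *floating* otherwise.

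A level $\ell$ *glob* is a vertex, open edge or open face of a level $\ell$ cube that is not contained in $\partial\Omega$. Its *type* is its dimension. We choose nonempty sets $\mathcal T_\ell\subset\{0,1,2\}$, with $\mathcal T_0=\{0\}$ and $\min\mathcal T_{\ell-1}\le\min\mathcal T_\ell$. Each level $\ell$ glob with type in $\mathcal T_\ell$ carries one degree of freedom, and $U_\ell$ is the space of vectors of these values. In particular, $U_0$ is the finite element space.

A level $\ell$ glob $G$ of type $T$ contains $N_{T,t}=\binom Tt n_\ell^t(n_\ell-1)^{T-t}\asymp n_\ell^T$ level $\ell-1$ globs of type $t\le T$. Its degree of freedom is
$$\phi_Gx=\sum_{g\subset G}\theta_gx_g,\qquad \theta_g=\theta^\ell_{T,t}/N_{T,t}\quad\text{for $g$ of type $t$}.$$
The *shares* $\theta^\ell_{T,t}\ge0$, for $t\in\mathcal T_{\ell-1}$ and $t\le T$, sum to one. The average is *arithmetic* if all $\theta_g$ in $G$ are equal.

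For an element $K$, let $s_K(x)=\int_K|\nabla x|^2$. For a level $\ell$ cube $D$, let $W^D$ consist of the vectors of level $\ell-1$ degrees of freedom in $D$, and put
$$a_D(x)=\sum_{K\subset D}s_K(x),\qquad s_D(y)=\min\{a_D(x):x\in W^D,\ \phi_Gx=y_G\ \text{for all }G\subset D\}.$$
Here $K$ runs over level $\ell-1$ cubes and $G$ over constrained globs. The minimizer is denoted by $\Psi_Dy$. The form $a_\ell=\sum_Ds_D$ on $U_\ell$ has matrix $A_\ell$, and $A_0$ is the stiffness matrix.

Let $\widetilde W_\ell\subset\prod_DW^D$ be the subspace on which each $\phi_G$ has a common value for all $D\supset G$. It carries the energy $a(w)=\sum_Da_D(w^D)$, and $\Psi_\ell=(\Psi_D)_D$ maps $U_\ell$ into it. The operator $\mathcal E_\ell:\widetilde W_\ell\to U_{\ell-1}$ takes the mean of the copies of each interface value and extends the result into the cubes with minimal energy. We write $P_\ell=\mathcal E_\ell\Psi_\ell$.

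Throughout, $c,C>0$ and the constants in $\asymp$ depend only on $L$.

## 3 Multilevel BDDC and FETI-DP methods

The multilevel BDDC preconditioner $M_0$ of [10, Algorithm 17] is given by
$$M_J=A_J^{-1},\qquad M_{\ell-1}=A_{I\ell}^{-1}+\mathcal E_\ell\big(A_{\Delta\ell}^{-1}+\Psi_\ell M_\ell\Psi_\ell^T\big)\mathcal E_\ell^T. \tag{2}$$
The operator $A_{I\ell}^{-1}$ solves in the interiors of the level $\ell$ cubes, and $A_{\Delta\ell}^{-1}$ solves in the subspace of $\widetilde W_\ell$ where all $\phi_G$ vanish. By [10, Corollary 4 and Lemma 20], if $a$ is positive definite on every $\widetilde W_\ell$, then
$$M_\ell\ge A_\ell^{-1},\qquad \lambda_{\max}(M_0A_0)\le\prod_{\ell=1}^J\omega_\ell,\qquad \omega_\ell=\max\Big\{1,\sup_{w\in\widetilde W_\ell}\frac{a_{\ell-1}(\mathcal E_\ell w)}{a(w)}\Big\}. \tag{3}$$
Interior functions have eigenvalue one, so the condition number is $\kappa=\lambda_{\max}(M_0A_0)$. With $P=P_1\cdots P_\ell$, (2) and (3) give $M_0\ge PA_\ell^{-1}P^T$. Hence
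$$\kappa\ge a_0(Py)/a_\ell(y),\qquad 0\ne y\in U_\ell. \tag{4}$$

For FETI-DP we use the level 1 interface notation of [11]. The matrix $S$ is the block diagonal Schur complement, $R$ the restriction, $E$ the averaging and $B$ the jump operator, with $B_D^TB+RE=I$. The constrained subdomain solve is $S_\Delta^{-1}$, and $\Psi=\Psi_1$, $S_c=A_1$, $M_c=M_1$, $M_D=B_DSB_D^T$. The primal multilevel FETI-DP operator is
$$\begin{bmatrix}M_c&0\\M_DB\Psi M_c&-M_D\end{bmatrix}\begin{bmatrix}S_c&\Psi^TB^T\\B\Psi&-BS_\Delta^{-1}B^T\end{bmatrix}. \tag{5}$$

**Lemma 1** ([11, Theorem 4]). *Apart from zero and one, (5) and $M_0A_0$ have the same eigenvalues.*

*Proof.* See Appendix. ∎

Our bounds for $\kappa$ are therefore also bounds for the largest eigenvalue of (5).

## 4 Resistances of the constraints

For $n\ge2$ and $\gamma=1+\log n$, put $\beta_0(n)=1$, $\beta_1(n)=\gamma/n$ and $\beta_2(n)=1/n$. Starting from $r^0_0=1/h$, define for $T\in\mathcal T_\ell$
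$$r^\ell_T=\beta_T(n_\ell)\,r_*^{\ell-1}+n_\ell^{-T}\sum_t(\theta^\ell_{T,t})^2\,r^{\ell-1}_t,\qquad r_*^\ell=\min_{T\in\mathcal T_\ell}r_T^\ell,\qquad \rho_\ell=H_\ell\,r_*^\ell. \tag{6}$$
One may read $r_T^\ell$ as the resistance between a degree of freedom and the bulk of its cube. The first term comes from the geometry of the glob, and the second from the unknowns that enter the average. Since $1/n\le\beta_T\le1$, we have
$$\rho_0=1,\qquad \rho_\ell\ge\rho_{\ell-1},\qquad \rho_\ell\ge\gamma_\ell\rho_{\ell-1}\ \text{ if }2\notin\mathcal T_\ell,\qquad r_T^\ell\le2^\ell/h. \tag{7}$$

## 5 Analysis of the methods

When passing from level $\ell-1$ to level $\ell$, we write $n,\gamma,\beta_T$ without the index. The symbols $K,g,r_g,r_*$ refer to level $\ell-1$, and $D,G,r'_G,r'_*$ to level $\ell$.

We identify the cubes $K\subset D$ with the lattice $\{1,\dots,n\}^3$. For a function $m$ on it, $|m|^2$ is the sum of squared differences over nearest neighbors. A *slice* of dimension $T$ is obtained by fixing $3-T$ coordinates. Slices of dimension one are *rows*, and those of dimension two are *layers*.

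**Lemma 2.** *Let $\mu$ be the mean of $m$. If $m$ vanishes on a layer, $\mu=0$ is also allowed. Then on every slice $Z$ of dimension $T\le2$,*
$$n^{-T}\sum_Z(m-\mu)^2\le C\beta_T|m|^2. \tag{8}$$
*For $1\le q\le n$ there is also a splitting $m-\mu=m'+m''$ such that, on every row and layer,*
$$\sum_{\rm row}m'^2\le C\big(1+\log(n/q)\big)|m|^2,\qquad \sum_{\rm layer}m''^2\le Cq|m|^2. \tag{9}$$

*Proof.* See Appendix. ∎

### 5.1 Coarse element energies

**Lemma 3.** *Each cube $K$, on any level, has a linear functional $b_K$ such that*
$$c\sum_{g\subset K}\frac{(x_g-b_K(x))^2}{r_g}\le s_K(x)\le C\sum_{g\subset K}\frac{(x_g-\nu)^2}{r_g}. \tag{10}$$
*For a floating cube, $b_K(1)=1$ and $\nu$ is any real number. For a boundary cube, $b_K=0$ and $\nu=0$.*

*Proof.* On level 0, take the mean of the eight nodal values for a floating cube. Assume now that (10) holds on level $\ell-1$.

Two cubes with a common face either are both boundary cubes or share a degree of freedom with $r_g=r_*$. In both cases,
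$$(b_K(x)-b_{K'}(x))^2\le Cr_*\big(s_K(x)+s_{K'}(x)\big). \tag{11}$$
Call a lattice function $m$ on $D$ *admissible* if it vanishes on boundary cubes. Let $\hat m_g$ be the mean of $m_K$ over the cubes with $g\subset K\subset D$. By (10), every admissible $m$ satisfies
$$a_D(x)\le C\Big(\frac{|m|^2}{r_*}+\sum_{g\subset D}\frac{(x_g-\hat m_g)^2}{r_g}\Big). \tag{12}$$
By (10) and (11), the reverse inequality holds for $m_K=b_K(x)$. In particular, $a_D$ vanishes only on constants, and only on zero if $D$ is a boundary cube. Hence $\Psi_D$ is well defined.

*Lower bound.* Take $m_K=b_K(x)$. Let $\mu(x)$ be the mean of $m$ if $D$ is floating, and zero otherwise. For $G$ of type $T$,
$$\phi_Gx-\mu(x)=\sum_g\theta_g(\hat m_g-\mu(x))+\sum_g\theta_g(x_g-\hat m_g).$$
We have $\theta_g\le Cn^{-T}$, and the cubes meeting $G$ form a slice of dimension $T$. By Jensen's inequality and (8), the square of the first sum is at most $C\beta_Tr_*a_D(x)$. By the Cauchy–Schwarz inequality, the square of the second is at most $C\sigma_Ga_D(x)$, where $\sigma_G=\sum_g\theta_g^2r_g$. Since $r'_G\asymp\beta_Tr_*+\sigma_G$,
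$$(\phi_Gx-\mu(x))^2\le Cr'_G\,a_D(x). \tag{13}$$
Thus the lower bound holds on level $\ell$ with $b_D(y)=\mu(\Psi_Dy)$.

*Upper bound.* It suffices to find vectors $x^G$ with $\phi_{G'}x^G=\delta_{GG'}$ and $a_D(x^G)\le C/r'_G$, and then to use $\nu+\sum_G(y_G-\nu)x^G$.

A first candidate equals $\theta_gr_g/\sigma_G$ for $g\subset G$ and zero elsewhere. By (12) with $m=0$, its energy is at most $C/\sigma_G$. As $\sigma_G\ge cn^{-T}r_*$, this settles the cases $T=0$ and $n<16$.

In the remaining cases we need a second candidate with energy at most $C/(\beta_Tr_*)$; the better of the two then suffices. Let $\chi(i)=\min\{1,8(i-1)/n,8(n-i)/n\}$. For the face at $i_3=1$ and the edge at $i_1=i_2=1$, take respectively
$$m=\chi(i_1)\chi(i_2)\frac{n-i_3}{n-1},\qquad m=\chi(i_3)\Big(1-\frac{\log\max(i_1,i_2)}{\log n}\Big).$$
Summing the squared differences gives $|m|^2\le Cn$ and $|m|^2\le Cn/\gamma$, that is, $|m|^2\le C/\beta_T$. Both functions vanish on the layer next to each face of $D$ whose closure does not contain $G$, so they are admissible.

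By (12), the vector $x=\hat m$ has energy at most $C|m|^2/r_*$. Moreover $\phi_Gx\ge c$, because $x\ge0$ and $x_g=1$ for a fixed fraction of each type in $G$. All other constraints vanish, except possibly on the two faces $F$ adjacent to an edge $G$. There (8) gives $(\phi_Fx)^2\le C\beta_2|m|^2$, and we subtract $(\phi_Fx)x^F$. Since $r'_F\ge\beta_2r_*$, this correction has energy at most $C|m|^2/r_*$. Dividing by $\phi_Gx$ gives the second candidate. ∎

### 5.2 The averaging operators

**Lemma 4.** *The form $a$ is positive definite on $\widetilde W_\ell$, and $\omega_\ell\le C\gamma_\ell(\gamma_\ell+\rho_\ell/\rho_{\ell-1})$.*

*Proof.* For $w\in\widetilde W_\ell$, put $m^D_K=b_K(w^D)$, $\mu_D=\mu(w^D)$ and $d^D_g=w^D_g-\hat m^D_g$. Let $\alpha_D$ be the sum of $a_{D'}(w^{D'})$ over all cubes $D'$ that meet $D$.

Two cubes with a common face either are both boundary cubes or share a constraint with $r'_G=r'_*$. By (13) and a chain of at most three face neighbors,
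$$(\mu_D-\mu_{D'})^2\le Cr'_*\alpha_D\qquad\text{if }D\cap D'\ne\emptyset. \tag{14}$$
If $a(w)=0$, then each $w^D$ is the constant $\mu_D$, and all these constants vanish. This proves definiteness.

On $\partial D$, the difference $\mathcal E_\ell w-w^D$ is a combination, with boundedly many bounded coefficients, of the jumps $z=(w^{D'}-w^D)|_G$. Here $G$ runs over all globs of $D$, constrained or not, and $D'\supset G$. Put $V=(\gamma r_*+nr'_*)\alpha_D$. We extend each $z$ by zero on the rest of $\partial D$, and into $D$ with energy at most $C\gamma V/r_*$. Note that
$$z_g=(d_g^{D'}-d_g^D)+(\hat m^{D'}_g-\hat m^D_g).$$

If $G$ is an edge or a vertex, we extend by zero everywhere. By (12), (8) and (14), the energy is at most $C\sum_g z_g^2/r_g\le CV/r_*$.

Let $G$ be the face at $i_3=1$. Put $v_K=m^{D'}_{K^*}-m^D_K$, where $K^*$ is the mirror image of $K$ in $G$. By (8) and (14), $|v|^2\le CV$, and $\sum v^2\le CV$ on every row. With $j=i_3-1$ and $k=\min\{i_1-1,n-i_1,i_2-1,n-i_2\}$, define
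$$\zeta=\max\{0,1-j/k\}\ \text{ for }k>0,\qquad \zeta=0\ \text{ for }k=0.$$
This function vanishes on the layers next to the other five faces. On the layer next to $G$, it equals one except on the four outer rows. Its differences are at most $C/(1+j+k)$. Summing along rows parallel to each of the four sides of $G$ gives
$$|\zeta v|^2\le C|v|^2+CV\sum_{j,k=0}^{n-1}(1+j+k)^{-2}\le C\gamma V.$$

We use $\widehat{\zeta v}$ as the extension outside $G$; it vanishes on $\partial D\setminus G$. For $g\subset G$,
$$z_g-(\widehat{\zeta v})_g=d_g^{D'}-d_g^D+\big(\widehat{(1-\zeta)v}\big)_g,$$
and the last term involves only the four outer rows. Hence (12) with $m=\zeta v$ bounds the energy by $C\gamma V/r_*$.

Finally, $\mathcal E_\ell w$ has minimal energy for its interface values. Summing over $D$ and using $nr'_*/r_*=\rho_\ell/\rho_{\ell-1}$ completes the proof. ∎

### 5.3 Lower bounds

A *plateau vector* $y\in U_\ell$ equals one on a closed block of $5^3$ floating level $\ell$ cubes, and zero elsewhere. Such blocks exist because $1/H_\ell\ge7$.

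**Lemma 5.** *For a plateau vector $y$, the function $u=P_1\cdots P_\ell y$ satisfies $a_0(u)\ge c_0H_\ell$, with an absolute constant $c_0>0$. It is supported in the box of side $13H_\ell$ concentric with the block.*

*Proof.* Suppose that $x\in U_j$ equals one on a box of floating level $j$ cubes. Then $\Psi_Dx=1$ on each cube of the box. Hence $P_jx=1$ on each cube of the box that does not meet its boundary. So $P_j$ moves each side of the plateau inward by at most $H_j$. Likewise, it moves each side of a box containing the support outward by at most $2H_j$.

Since $\sum_{j=1}^\ell H_j<2H_\ell$, the support is as stated, and $u=1$ on the central cube. The Sobolev inequality gives $a_0(u)\ge c_0\|u\|_{L^6}^2\ge c_0H_\ell$. ∎

To recover the logarithms, define for $y\in U_\ell$
$$\mathcal N(y)=r_*^\ell\,a_\ell(y),\qquad \mathcal D(y)=\sum\big(b_{D_1}(y)-b_{D_2}(y)\big)^2 .$$
The sum is over *diagonal pairs*, that is, pairs of level $\ell$ cubes whose intersection is an edge. By (11), $\mathcal D\le C\mathcal N$. If $2\notin\mathcal T_\ell$, then (7) and Lemma 4 give
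$$r_*a_\ell(y)\le\frac n\gamma\,\mathcal N(y),\qquad \mathcal N(P_\ell y)\le Cn\gamma\,\mathcal N(y). \tag{15}$$

**Lemma 6.** *Let $2\notin\mathcal T_\ell$ and $\eta>0$. There are $n_0,\eta'>0$, depending only on $\eta$ and $L$, with the following property. If $n\ge n_0$ and $\mathcal D(y)\ge\eta\,\mathcal N(y)$, then $x=P_\ell y$ satisfies*
$$\mathcal N(x)\ge\eta'n\gamma\,\mathcal N(y),\qquad \mathcal D(x)\ge\eta'\mathcal N(x). \tag{16}$$

*Proof.* Let $w=\Psi_\ell y$, with the notation of Lemma 4, so that $\mu_D=b_D(y)$. For an integer $2\le q\le n/2$, put $\tau=\log(n/q)$ and
$$\|f\|^2=\sum_{j=q}^{n-1}\sum_{k=2}^{n-1}\frac{f(j,k)^2}{j}.$$
Then $\|1\|^2\ge(n-2)\tau$.

For a diagonal pair $D_1,D_2$, choose a common face neighbor $D$. Orient it so that $D_1$ lies across the face at $i_2=1$ and $D_2$ across the face at $i_1=1$. Let $f_1(j,k)$ and $f_2(j,k)$ be the values of $b_K(x)$ at $K=(j,1,k)$ and $K=(1,j,k)$.

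These two cubes are joined by $j-1$ diagonal steps along $i_1+i_2=j+1$, $i_3=k$. The paths for different $(j,k)$ are disjoint. By the Cauchy–Schwarz inequality, $\|f_1-f_2\|^2$ is at most the part of $\mathcal D(x)$ inside $D$. Each $D$ serves at most twelve pairs, so
$$\sum_{\rm pairs}\|f_1-f_2\|^2\le12\,\mathcal D(x). \tag{17}$$

The cube $K=(j,1,k)$ and its mirror image $K^*\subset D_1$ share a degree of freedom with $r_g=r_*$. It lies in the open face between $D$ and $D_1$, so $x_g=\frac12(w_g^D+w_g^{D_1})$. By (10),
$$\big(f_1(j,k)-\tfrac12(m^D_K+m^{D_1}_{K^*})\big)^2\le Cr_*\big(s_K(x)+s_K(w^D)+s_{K^*}(w^{D_1})\big).$$
Since $1/j\le1/q$ and $\sum_j1/j\le1+\tau$, the splitting (9) gives $\|m^D-\mu_D\|^2\le C(1+\tau)^2|m^D|^2$ on this layer. The same holds for $D_1$. Therefore
$$\big\|f_1-\tfrac12(\mu_D+\mu_{D_1})\big\|^2\le C(1+\tau)^2r_*\big(a_D(w^D)+a_{D_1}(w^{D_1})\big)+\frac Cq\,r_*a_D(x).$$
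The corresponding estimate holds for $f_2$ and $D_2$.

The two constants differ by $\frac12(\mu_{D_1}-\mu_{D_2})$. We apply the triangle inequality, sum over the pairs, and use (15) and (17). For some $C_1=C_1(L)$,
$$n\tau\,\mathcal D(y)\le C_1\Big[\mathcal D(x)+\Big((1+\tau)^2\frac n\gamma+\frac{n\gamma}q\Big)\mathcal N(y)\Big].$$
Take $\varepsilon=\min\{1/2,\eta/(2C_1)\}$ and $q=\lceil n^{1-\varepsilon}\rceil$. Then $\tau/\gamma\to\varepsilon$ as $n\to\infty$, and hence
$$\mathcal D(x)\ge\big(\eta\varepsilon/C_1-\varepsilon^2-o(1)\big)n\gamma\,\mathcal N(y)\ge\tfrac12\varepsilon^2n\gamma\,\mathcal N(y)$$
for large $n$. Now (16) follows from $\mathcal D\le C\mathcal N$ and (15). ∎

### 5.4 The condition number

**Theorem 7.** *For the model problem, with any constraints and shares allowed in Section 2,*
$$c\,\rho_J\le\kappa\le C\,\rho_J\,\Gamma^2 .$$
*At least $\lfloor1/(13H_J)\rfloor^3$ eigenvalues of $M_0A_0$ are at least $c\rho_J$.*

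*If no level has face constraints, then $\kappa\le C\rho_J\Gamma$. If in addition $n_\ell\ge n_0(L)$ for $2\le\ell\le L-2$, which is no condition when $L\le3$, then*
$$\kappa\asymp\rho_J\,\Gamma .$$

*Proof.* By Lemma 4 and (7), $\omega_\ell\le C\gamma_\ell^2\rho_\ell/\rho_{\ell-1}$, and without faces $\omega_\ell\le C\gamma_\ell\rho_\ell/\rho_{\ell-1}$. Both upper bounds follow from (3).

A plateau vector $y\in U_J$ has $a_J(y)\le C/r_*^J$ by (10). Hence (4) and Lemma 5 give $\kappa\ge c\rho_J$. Now place blocks at the centers of nonoverlapping boxes of side $13H_J$. The plateau vectors are $a_J$-orthogonal, and their images under $P=P_1\cdots P_J$ are $a_0$-orthogonal. The count of eigenvalues follows from $M_0\ge PA_J^{-1}P^T$ and the min-max principle.

For the last assertion, let $y_J$ be a plateau vector and $y_{\ell-1}=P_\ell y_\ell$. We have $\mathcal N(y_J)\le C$. Also $\mathcal D(y_J)\ge c$, because a diagonal path of bounded length joins a cube with $b=1$ to a cube with $b=0$. We apply Lemma 6 for $\ell=J,\dots,1$, which determines $n_0(L)$. Only the two end levels may have ratios below the threshold.

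* If $n_J$ is below its threshold, then $\mathcal N(y_{J-1})\le C$ by (15). By the proof of Lemma 5, $y_{J-1}$ still has a plateau, and its support meets boundedly many cubes. The path argument gives $\mathcal D(y_{J-1})\ge c$, so (16) holds with another constant.
* If $n_1$ is below its threshold, we need only the first inequality in (16). Averaging preserves the values $\phi_G$, so $a_0(P_1y_1)\ge a_1(y_1)$. By (7), $\mathcal N(y_0)\ge\mathcal N(y_1)/2$, which suffices.

Thus $\mathcal N(y_0)\ge c\,\mathcal N(y_J)\prod_\ell n_\ell\gamma_\ell$, and (4) gives
$$\kappa\ge\frac{a_0(y_0)}{a_J(y_J)}=h\,r_*^J\,\frac{\mathcal N(y_0)}{\mathcal N(y_J)}\ge c\,\rho_J\Gamma.\qquad∎$$

## 6 Corner, edge and face constraints

### 6.1 Arithmetic averages

Suppose that the same types are used on levels $1,\dots,J$. For the single types c, e and f, (6) gives $\rho_J\asymp H_J/h$, $\rho_J\asymp\Gamma$ and $\rho_J\asymp1$, respectively.

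For c+e and c+e+f, corners have a share of at least $((n-1)/(2n-1))^T\ge1/9$ in every arithmetic average. Also $r_0^\ell\asymp1/h$. By (7), the second term in (6) is therefore of order $n_\ell^{-T}/h$. The largest type gives the minimum up to a constant, and so
$$\text{c+e:}\quad \rho_\ell\asymp\gamma_\ell\rho_{\ell-1}+\frac{H_{\ell-1}}h,\qquad\qquad \text{c+e+f:}\quad \rho_\ell\asymp\rho_{\ell-1}+\frac{H_{\ell-1}}{n_\ell h}.$$

**Corollary 8.** *With arithmetic averages, $\kappa$ has the following orders. In the last two rows, the lower and upper bounds hold up to constants.*

| Constraints | $L=3$, any $n_1,n_2\ge2$ | $L\ge3$, all $n_\ell=n$ |
|---|---|---|
| c | $n_1n_2\gamma_1\gamma_2$ | $n^{L-1}\gamma^{L-1}$ |
| e | $\gamma_1^2\gamma_2^2$ | $\gamma^{2(L-1)}$ |
| c+e | $\gamma_1^2\gamma_2^2+n_1\gamma_1\gamma_2$ | $n^{L-2}\gamma^{L-1}$ |
| f | between $1$ and $\Gamma^2$ | between $1$ and $\Gamma^2$ |
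| c+e+f | between $1+n_1/n_2$ and $(1+n_1/n_2)\Gamma^2$ | between $n^{L-3}$ and $n^{L-3}\Gamma^2$ |

*Proof.* Insert the values of $\rho_J$ into Theorem 7. In the last column, the cases $n<n_0(L)$ are absorbed in the constants, since $\kappa\ge1$. ∎

Passing from c to c+e helps, in agreement with the experiments in [11]. Passing from e to c+e hurts by an unbounded factor. The polynomial growth also holds with a constant independent of $L$.

**Proposition 9.** *Let $2\le\ell\le J$. Suppose that level $\ell-1$ has corner constraints and that level $\ell$ uses arithmetic averages, with $T=\max\mathcal T_\ell$. Then $\kappa\ge c_1H_\ell/(n_\ell^Th)$ with an absolute constant $c_1>0$.*

*Proof.* For a constrained level $\ell$ glob $G$, add the finite element hat functions at the level $\ell-1$ vertices in $G$. Divide the sum by the share of the corners, which is at least $1/9$. The resulting function has $\phi_G=1$, and its other level $\ell$ degrees of freedom vanish.

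The hat functions have nonoverlapping supports, so its energy is at most an absolute multiple of $n_\ell^Th$. Each $s_D$ is a minimum over a set that includes the conforming functions with the given degrees of freedom. Hence the energy of a plateau vector obeys a bound of the same form. Apply (4) and Lemma 5. ∎

**Remark.** The only properties of the interface scaling used in this proof are that it acts glob by glob and preserves values on which all copies agree. For BDDC, Proposition 9 therefore also holds with stiffness or deluxe scaling.

### 6.2 Weighted averages

For c+e or c+e+f, give each $g\subset G$ a weight proportional to the number of mesh nodes in $g$. Every coarse degree of freedom is then the mean of the nodal values in its glob. The number of constraints and the sparsity of the coarse matrices do not change.

**Corollary 10.** *With these weights, $\kappa\le C\Gamma^2$ for both c+e and c+e+f.*

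*Proof.* Let $T$ be the largest type, $\ell\ge2$ and $k=H_{\ell-1}/h$. For $t<T$, the share $\theta^\ell_{T,t}$ is at most $C/k$. By (7),
$$(\theta^\ell_{T,t})^2r_t^{\ell-1}\le C/(k^2h)\le C/H_{\ell-1}\le Cr_*^{\ell-1}.$$
Hence $r_T^\ell\le C\beta_T(n_\ell)r_T^{\ell-1}$, while $r_T^1\le C\beta_T(n_1)/h$. This gives $\rho_J\le C\Gamma$ for c+e and $\rho_J\le C$ for c+e+f. Apply Theorem 7. ∎

The recursion also identifies the best shares, up to the logarithmic factors in Theorem 7.

**Corollary 11.** *Take any method from Section 2, with condition number $\kappa$. Enlarge the sets $\mathcal T_\ell$ in any allowed way, and choose the shares $\theta^\ell_{T,t}$ proportional to $1/r_t^{\ell-1}$, computed for the new method. Its condition number is at most $C\Gamma^2\kappa$.*

*Proof.* These shares minimize the sum in (6), with minimum $\big(\sum_t1/r_t^{\ell-1}\big)^{-1}$. This expression cannot increase when a type is added or a resistance decreases. By induction, no resistance of the original method increases, and so neither does $\rho_J$. Apply Theorem 7 to both methods. ∎

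We have not determined the exact logarithmic factors when faces are used, nor the dependence of the upper bounds on $L$. The lower bounds concern eigenvalues and do not by themselves bound iteration counts from below.

## Appendix

**Proof of Lemma 1.** Put $\widetilde H=\Psi M_c\Psi^T+S_\Delta^{-1}$. The argument in [11] assumes $\widetilde HS=I$, which on the level 1 coarse space would force $M_c=S_c^{-1}$. We therefore verify the statement directly.

Let $\widetilde W$ be the interface part of $\widetilde W_1$, and let $w_c$ denote the coarse degrees of freedom of $w$. Put
$$s(w,v)=v^TSw,\qquad \delta(w,v)=v_c^T(S_c-M_c^{-1})w_c,\qquad Q=I-RE.$$
Then $\widetilde H$ is the solution operator of $s-\delta$ on $\widetilde W$. Averaging preserves coarse degrees of freedom, so $\delta(Qw,v)=\delta(v,Qw)=0$.

Let $\lambda\ne0,1$ and $\xi=1-1/\lambda$. The eigenvalue equations for (5) are
$$S_cu+\Psi^TB^Tp=\lambda M_c^{-1}u,\qquad \lambda p=M_DB\big((\lambda-1)\Psi u+S_\Delta^{-1}B^Tp\big).$$
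In terms of $w=\Psi u+(\lambda-1)^{-1}S_\Delta^{-1}B^Tp$, they are equivalent to $u=w_c$, $p=\xi M_DBw$ and
$$s(w,v)+\xi\,s(Qw,Qv)=\lambda(s-\delta)(w,v),\qquad v\in\widetilde W.$$
Substitute $z=REw+\xi Qw$, which is an invertible change of variables. Testing with $v=Qv$ gives $s(z,v)=0$. Testing with $v=REv$ gives $\lambda(s-\delta)(z,v)=s(REz,v)$. Together these are equivalent to $\widetilde HE^T(R^TSR)Ez=\lambda z$.

The nonzero eigenvalues of this operator are those of $E\widetilde HE^T(R^TSR)$. The latter is $M_0A_0$ on discrete harmonic functions, while $M_0A_0$ is the identity on interior functions. ∎

**Proof of Lemma 2.** Expand $m$ in the orthonormal cosine eigenvectors of the lattice Laplacian, indexed by $k\in\{0,\dots,n-1\}^3$. The eigenvalues are $\sum_j4\sin^2(\pi k_j/2n)\ge4|k|^2/n^2$, and each one-dimensional factor has square at most $2/n$.

Let $m_{\mathcal K}$ be the part of $m$ with frequencies in a set $\mathcal K\not\ni0$. On a slice $Z$ of dimension $T$, use orthogonality in the free coordinates and the Cauchy–Schwarz inequality in the fixed ones. Writing $k=(k_\parallel,k_\perp)$ accordingly, we get
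$$\sum_Zm_{\mathcal K}^2\le Cn^{T-1}\Big(\max_{k_\parallel}\sum_{k_\perp:\,k\in\mathcal K}|k|^{-2}\Big)|m|^2 .$$
For all nonzero frequencies, the bracket is $O(n)$, $O(\gamma)$ and $O(1)$ for $T=0,1,2$. This proves (8). For $0<|k|\le n/q$ and $T=1$, it is $O(1+\log(n/q))$. For $|k|>n/q$ and $T=2$, it is $O(q/n)$. These two parts give (9).

If $m$ vanishes on a layer, then (8) shows that the square of its mean is at most $C|m|^2/n$. The mean can then be absorbed in (8) and in $m'$. ∎
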